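# MULTISTAGE EXTRAGRADIENT METHODS WITH SHARP STEPSIZE RANGES FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split common fixed point problems for Lipschitz mappings that satisfy the demiclosedness principle. For each $m\ge2$ we construct an extragradient method that evaluates each mapping $m$ times per iteration, and we prove its weak convergence for an arbitrary bounded linear operator. For a Lipschitz constant $L>1$, the method admits every demicontractivity constant $k<\kappa_m(L)$, where $\kappa_m(L)$ increases with $m$ from $1+1/L$ to $(L+1)/(L-1)$. For hemicontractive mappings ($k=1$), Wang's bound $1/(1+L)$ on the updating stepsize is raised to $\kappa_m(L)-1$, and the stepsize range of the method is exact up to its endpoint. The threshold $\kappa_m(L)$ is optimal among $m$-stage methods without memory whose coefficients are constant or depend continuously on the normalized inner products of the residuals.

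**Key Words and Phrases:** Split common fixed point problem, hemicontractive mapping, extragradient method, Chebyshev polynomial.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47J20, 65J15.

## 1. Introduction

Let $H$ and $H_1$ be real Hilbert spaces and let $A:H\to H_1$ be bounded and linear. The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set whose image under $A$ lies in a second closed convex set. Its standard solver is Byrne's CQ method [4]. Censor and Segal [6] replaced the two sets by the fixed point sets of mappings $U:H\to H$ and $T:H_1\to H_1$. The resulting split common fixed point problem is to find

$$x^\dagger\in S:=F(U)\cap A^{-1}(F(T)).\tag{1.1}$$

One evaluation of each mapping per iteration suffices for directed mappings [6] and for demicontractive mappings [13]. For hemicontractive mappings with Lipschitz constants $L$ and $L_1$, Yao, Liou and Yao [18] used two evaluations in the manner of Ishikawa [9]. Their stepsizes for $U$ stay below $1/(1+\sqrt{1+L^2})$. Wang [17] used Korpelevich's extragradient step [11] instead. With $U_\lambda=I-\lambda(I-U)$ and $T_\tau=I-\tau(I-T)$, his second method has the form

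$$\left[\begin{array}{l}y_n=x_n-\alpha_nA^*(I-T)T_{\tau}Ax_n,\\ x_{n+1}=y_n-\beta_n(I-U)U_{\lambda_n}y_n.\end{array}\right.\tag{1.2}$$

If $S\ne\emptyset$ and both mappings satisfy the demiclosedness principle, then [17, Theorem 5.1] gives weak convergence provided that, uniformly in $n$,

$$0<\beta_n=\lambda_n<\frac1{1+L},\qquad 0<\alpha_n\|A\|^2<\tau<\frac1{1+L_1}.\tag{1.3}$$

His first method [17, Theorem 4.1] has the same bounds on the updating stepsizes and needs an extra hypothesis on $A^*$.

This leaves two questions. How long can the steps be? And how large can the constant $k$ in

$$\|Ux-z\|^2\le\|x-z\|^2+k\|x-Ux\|^2,\qquad x\in H,\ z\in F(U),\tag{1.4}$$

be when $m$ evaluations per iteration are allowed? The results above cover $k<1$ with $m=1$, and $k=1$ with $m=2$.

The closest work on the second question concerns a single equation $Gx=0$. There $G$ is $\ell$-Lipschitz and satisfies the weak Minty condition $\langle Gx,x-z\rangle\ge-\rho\|Gx\|^2$ of [7]. For $G=I-U$ this is (1.4) with $k=1+2\rho$. Unequal extrapolation and updating steps [7, 15] allow $\rho\ell<1/2$ with two evaluations. Fan, Li and Chen [8] added extrapolation steps and reached about $0.63$. The range $\rho\ell<1$ was obtained in [1, 16] by approximating a resolvent in an inner loop. Exact ranges of $\rho\ell$ for the two-evaluation method, and for the optimistic method that reuses an earlier evaluation, are given in [19]. To our knowledge, the exact threshold for a prescribed number $m\ge3$ of stages has not been determined.

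In this paper we determine it. For $L>1$, let $\theta_m$ be the unique solution in $(0,\pi/m)$ of the first equation below, and define $\kappa_m(L)$ by the second:

$$\tan\frac{\theta_m}2\,\tan\frac{m\theta_m}2=\frac{L-1}{L+1},\qquad \kappa_m(L)=\frac{L^2-1}{L^2-2L\cos\theta_m+1}.\tag{1.5}$$

We extend (1.2) to an $m$-stage method. Under Wang's remaining assumptions, it converges for every $k<\kappa_m(L)$ and admits every updating stepsize below $\kappa_m(L)-k$, with corresponding bounds for $T$. The case $m=2$ already contains [17, Theorem 5.1] and enlarges (1.3). In the weak Minty setting the threshold becomes $\rho\ell<\cos\frac{\pi}{m+1}$, so three evaluations go beyond the range of [8].

Section 2 collects the preliminaries, and Section 3 constructs the multistage extrapolation. Section 4 proves convergence. Section 5 shows that the stepsize range for hemicontractive mappings cannot be enlarged, apart from its endpoint. Section 6 proves that $\kappa_m(L)$ is optimal among the $m$-stage methods defined there.

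## 2. Preliminary

**Definition 2.1** Let $k\in\mathbb R$. A mapping $U:H\to H$ with $F(U)\neq\emptyset$ is *$k$-demicontractive* if (1.4) holds, or equivalently if

$$2\langle x-Ux,x-z\rangle\ge(1-k)\|x-Ux\|^2,\qquad x\in H,\ z\in F(U).\tag{2.1}$$

It is *hemicontractive* if this holds with $k=1$. We do not impose the customary restriction $k<1$.

**Definition 2.2** A mapping $U$ satisfies the *demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

In finite dimensions every continuous mapping has this property. We regard $\mathbb C$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

**Example 2.3** Multiplication by $\zeta\ne1$ on $\mathbb C$ is $|\zeta|$-Lipschitz. It is $k$-demicontractive exactly when $|\zeta|^2-1\le k|1-\zeta|^2$. Thus $\zeta=2+i$ gives a $2$-demicontractive mapping that is not hemicontractive.

**Lemma 2.4** [3] *Let $\emptyset\ne C\subset H$. Suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in C$, and that every weak sequential cluster point of $\{x_n\}$ lies in $C$. Then $\{x_n\}$ converges weakly to a point of $C$.*

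**Lemma 2.5** [2, Theorem 2.3] *Let $\Phi:H\to H$ be continuous, with $F(\Phi)\ne\emptyset$ and $\|\Phi x-z\|\le\|x-z\|$ for all $x\in H$, $z\in F(\Phi)$. Let $x_0\in H$, $C_0=H$ and*

$$C_{n+1}=\{z\in C_n:\|\Phi x_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\tag{2.2}$$

*where $P_C$ is the metric projection onto $C$. Then $x_n\to P_{F(\Phi)}x_0$ in norm.*

**Lemma 2.6** *Let $E>L>0$ and $\|v-Ep\|\le L\|p\|$. Then*

$$(E-L)\|p\|\le\|v\|,\qquad \|v\|^2\le(E+L)\langle v,p\rangle.$$

*Proof.* The triangle inequality gives $(E-L)\|p\|\le\|v\|\le(E+L)\|p\|$. Squaring the hypothesis, we obtain

$$2E\langle v,p\rangle\ge\|v\|^2+(E^2-L^2)\|p\|^2\ge\Big(1+\frac{E-L}{E+L}\Big)\|v\|^2=\frac{2E}{E+L}\|v\|^2.\qquad\square$$

## 3. Properties of the multistage extrapolation

Fix an integer $m\ge2$ and a number $L>0$. For $\lambda>0$, define

$$s_0=0,\qquad s_1=1,\qquad s_{j+1}=\frac{s_j}{\lambda L}-s_{j-1}.$$

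These numbers are values of Chebyshev polynomials of the second kind. By induction,

$$s_j^2-s_{j-1}s_{j+1}=1,\qquad j\ge1.\tag{3.1}$$

We call $\lambda$ *$(m,L)$-admissible* if $s_1,\dots,s_m>0$ and $L(s_m-1)>s_{m-1}$. For such $\lambda$, put

$$\sigma_{m,L}(\lambda)=\frac{2s_{m-1}}{L(s_m+1)-s_{m-1}},\qquad b_j=\frac{s_j}{Ls_{j+1}}\quad(1\le j<m).$$

For an $L$-Lipschitz mapping $U$, we define $U_\lambda^{(m)}x=v_m$, where

$$v_1=x,\qquad v_{j+1}=(1-b_j)x+b_jUv_j\quad(1\le j<m).\tag{3.2}$$

For $m=2$, admissibility means $0<\lambda<1/(1+L)$, and

$$U_\lambda^{(2)}=I-\lambda(I-U),\qquad \sigma_{2,L}(\lambda)=\frac{2\lambda}{1+\lambda(L-1)}.\tag{3.3}$$

The recursion (3.2) is of Halpern type. Combining consecutive Lipschitz inequalities with suitable weights is the technique used for optimal Halpern iterations by Lieder [12] and by Park and Ryu [14]. The next lemma carries it over to Chebyshev weights.

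**Lemma 3.1** *Suppose that $s_1,\dots,s_m>0$. Let $p_j,e_j\in H$ satisfy $p_1=0$ and, for $1\le j<m$,*

$$s_{j+1}p_{j+1}=s_je_j,\qquad\|e_{j+1}-e_j\|\le\|p_{j+1}-p_j\|.$$

*Then $\|s_{m-1}e_m-s_mp_m\|\le\|p_m\|$. Equality holds if all the assumed inequalities are equalities.*

*Proof.* Put $W_j=s_{j-1}\|e_j\|^2-2s_j\langle p_j,e_j\rangle+s_{j+1}\|p_j\|^2$, so that $W_1=0$. By (3.1),

$$s_{j-1}W_j=\|s_{j-1}e_j-s_jp_j\|^2-\|p_j\|^2,\tag{3.4}$$

$$s_{j+1}W_j=\|s_je_j-s_{j+1}p_j\|^2-\|e_j\|^2.\tag{3.5}$$

Let $j<m$. Substitute $s_{j+1}p_{j+1}=s_je_j$ into (3.4) with index $j+1$ and into (3.5) with index $j$. This gives

$$\frac{W_{j+1}}{s_j}=\|e_{j+1}-e_j\|^2-\frac{\|e_j\|^2}{s_{j+1}^2}\le\|p_{j+1}-p_j\|^2-\frac{\|e_j\|^2}{s_{j+1}^2}=\frac{W_j}{s_{j+1}}.$$

Hence $W_m\le0$, and $W_m=0$ in the case of equality. Now apply (3.4) with $j=m$. □

**Lemma 3.2** *Let $U$ be $L$-Lipschitz and $k$-demicontractive, and let $\lambda$ be $(m,L)$-admissible. For $x\in H$, put $g=(I-U)U_\lambda^{(m)}x$. Then, for every $z\in F(U)$,*

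$$2\langle g,x-z\rangle\ge\big(\sigma_{m,L}(\lambda)+1-k\big)\|g\|^2,\tag{3.6}$$

$$\|x-Ux\|\le\Big(1+\frac{(1+L)s_{m-1}}{L(s_m-1)-s_{m-1}}\Big)\|g\|.\tag{3.7}$$

*Proof.* The vectors $p_j=x-v_j$ and $e_j=(x-Uv_j)/L$ satisfy the hypotheses of Lemma 3.1. Write $p=p_m$. Since $Le_m=p+g$, that lemma yields

$$\|s_{m-1}g-Ep\|\le L\|p\|,\qquad E:=Ls_m-s_{m-1}.$$

Admissibility gives $E>L$. By Lemma 2.6,

$$2\langle g,p\rangle\ge\sigma_{m,L}(\lambda)\|g\|^2,\qquad\|p\|\le\frac{s_{m-1}}{E-L}\|g\|.$$

Adding (2.1) at the point $v_m$ to the first inequality proves (3.6). The second inequality proves (3.7), because $\|x-Ux\|\le\|g\|+(1+L)\|p\|$. □

We next describe the admissible parameters. Put

$$Q(w)=w^m(Lw-1)+L-w,\qquad\Delta(\theta)=L\cos\frac{(m+1)\theta}2-\cos\frac{(m-1)\theta}2.$$

Then

$$Q(e^{i\theta})=2e^{i(m+1)\theta/2}\Delta(\theta),\tag{3.8}$$

and, for $|\theta|<\pi/m$,

$$\Delta(\theta)=\cos\frac\theta2\cos\frac{m\theta}2\Big[L-1-(L+1)\tan\frac\theta2\tan\frac{m\theta}2\Big].\tag{3.9}$$

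**Lemma 3.3** *Let $L>1$ and $\Lambda_m(L)=1/(2L\cos\theta_m)$.*

(1) *The $(m,L)$-admissible numbers form the interval $(0,\Lambda_m(L))$.*

(2) *$\sigma_{m,L}(\lambda)\to\kappa_m(L)-1$ as $\lambda\uparrow\Lambda_m(L)$.*

(3) *$\kappa_m(L)$ increases strictly to $(L+1)/(L-1)$ as $m\to\infty$, and*

$$\kappa_2(L)=1+\frac1L,\qquad\kappa_3(L)=1+\frac{1+\sqrt{1+8L^2}}{2L^2}.$$

*Proof.* (1) Let $t=1/(\lambda L)$. If $t\ge2$, induction gives $s_j-s_{j-1}\ge1$ for all $j\ge1$, so $\lambda$ is admissible.

Otherwise $t=2\cos\theta$ with $0<\theta<\pi/2$, and $s_j=\sin j\theta/\sin\theta$. The numbers $s_1,\dots,s_m$ are all positive exactly when $\theta<\pi/m$. In that case

$$L(s_m-1)-s_{m-1}=\frac{2\sin\frac{(m-1)\theta}2}{\sin\theta}\,\Delta(\theta),$$

which by (3.9) is positive exactly when $\theta<\theta_m$.

(2) At $\theta=\theta_m$ we have $s_{m-1}=L(s_m-1)$, so the formula for $\sigma_{m,L}$ takes the value $s_m-1$. By (3.8), the number $w=e^{i\theta_m}$ satisfies $w^m=-(L-w)/(Lw-1)$. Taking imaginary parts gives

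$$s_m=\frac{\sin m\theta_m}{\sin\theta_m}=\frac{L^2-1}{|Lw-1|^2}=\kappa_m(L).$$

(3) By (1.5), $\theta_m$ decreases strictly to $0$, which proves the first assertion. For $m=2$ and $m=3$, the equation $s_{m-1}=L(s_m-1)$ reads $1=L(t-1)$ and $t=L(t^2-2)$, respectively. The two formulas follow from $\kappa_m(L)=1+s_{m-1}/L$. □

## 4. The iterative method

Fix $m\ge2$. Given $x_0\in H$, the method computes

$$\left[\begin{array}{l}y_n=x_n-\alpha_nA^*(I-T)T^{(m)}_{\tau_n}Ax_n,\\ x_{n+1}=y_n-\beta_n(I-U)U^{(m)}_{\lambda_n}y_n.\end{array}\right.\tag{4.1}$$

Here $T_\tau^{(m)}$ is defined by (3.2) with $(T,L_1,\tau)$ in place of $(U,L,\lambda)$. An iteration applies each of $U,T$ exactly $m$ times and each of $A,A^*$ once. Our assumptions are as follows:

(c1) $U$ is $L$-Lipschitz and $k$-demicontractive, and $T$ is $L_1$-Lipschitz and $k_1$-demicontractive;

(c2) $U$ and $T$ satisfy the demiclosedness principle;

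(c3) $S\ne\emptyset$.

**Theorem 4.1** *Assume* (c1)–(c3). *Suppose that, for some $\varepsilon>0$,*

(a1) *$\{\lambda_n\}$ and $\{\tau_n\}$ lie in compact sets of $(m,L)$-admissible and $(m,L_1)$-admissible numbers, respectively;*

(a2) *$\varepsilon\le\beta_n\le\sigma_{m,L}(\lambda_n)+1-k-\varepsilon$;*

(a3) *$\alpha_n\ge\varepsilon$ and $\alpha_n\|A\|^2\le\sigma_{m,L_1}(\tau_n)+1-k_1-\varepsilon$.*

*Then the sequence $\{x_n\}$ defined by* (4.1) *converges weakly to a point of $S$. Moreover,*

$$\sum_{n=0}^\infty\big(\|x_n-Ux_n\|^2+\|Ax_n-TAx_n\|^2\big)\le C\operatorname{dist}(x_0,S)^2,\tag{4.2}$$

*where $C$ depends only on $m,L,L_1,k_1,\varepsilon$ and the compact sets in* (a1).

*Proof.* We begin with Fejér monotonicity. Fix $z\in S$ and put

$$h_n=(I-T)T^{(m)}_{\tau_n}Ax_n,\qquad g_n=(I-U)U^{(m)}_{\lambda_n}y_n.$$

By (3.6) for $T$ and by (a3),

$$\begin{aligned}\|y_n-z\|^2&=\|x_n-z\|^2-2\alpha_n\langle h_n,Ax_n-Az\rangle+\alpha_n^2\|A^*h_n\|^2\\&\le\|x_n-z\|^2-\alpha_n\big(\sigma_{m,L_1}(\tau_n)+1-k_1-\alpha_n\|A\|^2\big)\|h_n\|^2\\&\le\|x_n-z\|^2-\varepsilon\alpha_n\|h_n\|^2.\end{aligned}$$

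In the same way, (3.6) for $U$ and (a2) give $\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\varepsilon^2\|g_n\|^2$. Therefore

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon\alpha_n\|h_n\|^2-\varepsilon^2\|g_n\|^2.\tag{4.3}$$

We next estimate the residuals. The factor in (3.7) and the function $\sigma_{m,L_1}$ are continuous on the admissible sets. So (a1) and (a3) provide a constant $M$ such that

$$\|Ax_n-TAx_n\|\le M\|h_n\|,\qquad\|y_n-Uy_n\|\le M\|g_n\|,\qquad\|y_n-x_n\|^2\le M\alpha_n\|h_n\|^2.$$

We also have

$$\|x_n-Ux_n\|\le\|y_n-Uy_n\|+(1+L)\|y_n-x_n\|.$$

Summing (4.3), using $\alpha_n\ge\varepsilon$ and taking the infimum over $z\in S$, we obtain (4.2).

Finally, let $x_{n_j}\rightharpoonup\tilde x$. Then $Ax_{n_j}\rightharpoonup A\tilde x$, and (4.2) together with (c2) shows that $\tilde x\in S$. Lemma 2.4 completes the proof. □

Theorem 4.1 and Lemma 3.3 give the following result.

**Corollary 4.2** *Assume* (c1)–(c3) *with $L,L_1>1$. Let $\alpha_n\equiv\alpha>0$ and $\beta_n\equiv\beta>0$ satisfy*

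$$\beta<\kappa_m(L)-k,\qquad\alpha\|A\|^2<\kappa_m(L_1)-k_1.$$

*If $\lambda_n\equiv\lambda<\Lambda_m(L)$ and $\tau_n\equiv\tau<\Lambda_m(L_1)$ are close enough to these bounds, then* (4.1) *converges weakly to a point of $S$. Such parameters exist for all large $m$ whenever $k<\frac{L+1}{L-1}$ and $k_1<\frac{L_1+1}{L_1-1}$.*

The projection scheme of [2] turns this into norm convergence and removes (c2).

**Corollary 4.3** *Assume* (c1) *and* (c3). *Choose constant parameters satisfying* (a1)–(a3), *and let $\Phi$ be the map $x_n\mapsto x_{n+1}$ in* (4.1). *Then the sequence* (2.2) *converges in norm to $P_Sx_0$.*

*Proof.* The map $\Phi$ is continuous and fixes every point of $S$. The estimates (4.2) and (4.3) were obtained without (c2). The first, applied to a constant orbit, shows that $F(\Phi)\subset S$. The second then shows that Lemma 2.5 applies. □

**Remark 4.4** Let $m=2$ and $k=k_1=1$. For $\lambda_n<1/(1+L)$ and $\tau<1/(1+L_1)$, Theorem 4.1 applies to Wang's method (1.2) when, uniformly in $n$,

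$$0<\beta_n<\frac{2\lambda_n}{1+\lambda_n(L-1)},\qquad0<\alpha_n\|A\|^2<\frac{2\tau}{1+\tau(L_1-1)}.\tag{4.4}$$

These bounds are strictly larger than $\lambda_n$ and $\tau$, so [17, Theorem 5.1] is a special case. For $L>1$, the supremum of the allowed $\beta_n$ rises from $1/(1+L)$ to $1/L$ at no extra cost. With more stages it approaches $2/(L-1)$.

**Remark 4.5** Wang's first method is also covered when $L_1\ge1$ and $A\neq0$ is surjective. Let $T$ be hemicontractive, and put

$$a=\|A\|,\qquad V=I-a^{-2}A^*(I-T)A.$$

Then $V=J^*(\tilde T\oplus I)J$, where $\tilde Tw=T(aw)/a$ and $J$ is the isometry $Jx=(Ax/a,(I-a^{-2}A^*A)^{1/2}x)$. Hence $V$ is $L_1$-Lipschitz. Since $A^*$ is bounded below, $F(V)=A^{-1}(F(T))$ and $V$ inherits the demiclosedness principle. By (2.1), $V$ is hemicontractive.

Theorem 4.1 therefore applies with $(I,V)$ in place of $(A,T)$. The choice $m=2$, $\alpha_n=\tau_n$, $\beta_n=\lambda_n$ is the method of [17, Theorem 4.1]. That theorem is stated for injective $A^*$, but its proof passes from $A^*w_n\to0$ to $w_n\to0$. This step requires $A^*$ to be bounded below, that is, $A$ to be surjective.

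## 5. Sharpness of the stepsize range

We now show that, for hemicontractive mappings, the function $\sigma_{m,L}$ cannot be increased at any admissible parameter.

**Theorem 5.1** *Let $L>1$, let $\lambda$ be $(m,L)$-admissible, and let $\beta>\sigma_{m,L}(\lambda)$. There is an $L$-Lipschitz hemicontractive mapping $U:\mathbb C\to\mathbb C$ with $F(U)=\{0\}$ such that the sequence*

$$x_0=1,\qquad x_{n+1}=x_n-\beta(I-U)U_\lambda^{(m)}x_n\tag{5.1}$$

*satisfies $|x_n|\to\infty$.*

*Proof.* We first study a scalar recursion. For $1<c\le L$, put

$$q_1=0,\qquad q_{j+1}=b_j(1+cq_j)\quad(1\le j<m),\qquad\gamma=1+(c-1)q_m.$$

The $b_j$ increase strictly by (3.1), so $0=q_1<q_2<\dots<q_m$.

When $c=L$, the equality case of Lemma 3.1 applies to $p_j=q_j$ and $e_j=q_j+1/L$. Since

$$s_{m-1}e_m-s_mp_m=s_{m-1}(e_m-e_{m-1})>0,$$

it gives $s_{m-1}e_m=(s_m+1)q_m$. As $Le_m=q_m+\gamma$, this means $2q_m/\gamma=\sigma_{m,L}(\lambda)$. By continuity, we may fix $c\in(1,L)$ such that

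$$\beta\gamma>2q_m.\tag{5.2}$$

We next transfer the recursion to the plane. For small $\eta>0$ and $v$ near $1$, define

$$\tilde Uv=\big(1+i(\eta+(c-1)\arg v)\big)v.$$

Run (3.2) with $\tilde U$ and $x=1$. By induction, $v_j=1+i\eta q_j+O(\eta^2)$. The vector $g=v_m-\tilde Uv_m$ is orthogonal to $v_m$ and equals $-i\eta\gamma+O(\eta^2)$. Hence $w=1-\beta g$ satisfies

$$|w|^2=1-2\beta\langle g,1-v_m\rangle+\beta^2|g|^2=1+\beta\gamma(\beta\gamma-2q_m)\eta^2+O(\eta^3),$$

$$\varphi:=\arg w=\beta\gamma\eta+O(\eta^2).$$

By (5.2), for all small $\eta$ we have $|w|>1$ and $0\le\arg v_j\le\varphi/2$ for every $j$. Since $\varphi$ is continuous in $\eta$, there are arbitrarily small $\eta$ for which $2\pi/\varphi$ is an integer. For such an $\eta$, define

$$h(\theta)=\eta+(c-1)\operatorname{dist}(\theta,\varphi\mathbb Z),\qquad U(re^{i\theta})=(1+ih(\theta))re^{i\theta}.$$

We have $h>0$ and $\langle v-Uv,v\rangle=0$ for all $v$. Thus $F(U)=\{0\}$ and $U$ is hemicontractive.

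The mapping $U$ is continuous, and it is smooth off finitely many rays. In the orthonormal frame $(e^{i\theta},ie^{i\theta})$, its derivative is

$$\begin{pmatrix}1&0\\0&1+h'\end{pmatrix}+h\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad|h'|=c-1.$$

The norm of this matrix is at most $c+\eta+(c-1)\varphi/2$. So $U$ is $L$-Lipschitz if $\eta$ is small enough.

Finally, $U$ agrees with $\tilde U$ at $v_1,\dots,v_m$, so $x_1=w$. Since $\arg w$ is a period of $h$, we have $U(wv)=wUv$ for all $v$. It follows that $x_n=w^n$, and $|x_n|\to\infty$. □

**Remark 5.2** The iteration (5.1) is (4.1) with $T=I$. If instead $U=I$, $A=aI$ with $a>0$, and $T$ is the mapping just constructed, then (4.1) becomes (5.1) with $\beta=\alpha a^2$. Thus the upper bounds in (a2) and (a3) are both sharp for hemicontractive mappings with $L,L_1>1$.

For $m=2$, the restriction $\lambda<1/(1+L)$ is necessary as well. If it fails, $U=(1-1/\lambda)I$ is $L$-Lipschitz and hemicontractive, $U_\lambda=0$, and every orbit is constant. Hence, for constant parameters, Remark 4.4 describes the whole convergence region of (1.2), except that we do not decide the case of equality in the upper bounds of (4.4).

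## 6. Optimality among $m$-stage methods

It remains to compare (3.2) with other ways of spending $m$ evaluations. For this it suffices to consider $T=I$, so that (1.1) is the equation $Gx=0$ with $G=I-U$.

**Definition 6.1** An *$m$-stage method* iterates a rule $x\mapsto x^+$ of the form

$$v_1=x,\qquad v_{j+1}=x-\sum_{l=1}^ja_{jl}Gv_l\quad(1\le j\le m),\qquad x^+=v_{m+1}.\tag{6.1}$$

Each $a_{jl}$ is a real constant or, more generally, a continuous real function of the numbers $\langle Gv_p,Gv_q\rangle/\|Gx\|^2$ with $p,q\le j$. If $Gx=0$, then $x^+=x$.

With constant parameters, the methods of Ishikawa and Korpelevich and the iteration (5.1) have this form. Methods that carry information between iterations, or whose coefficients depend on $n$, are outside the definition.

Our examples come from the Szegő quadrature formula for the Poisson kernel; see [10] for the general theory. We include a proof because the location of the nodes is essential.

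**Lemma 6.2** *Let $L>1$. There are distinct $\zeta_0,\dots,\zeta_m\in\mathbb C$ and positive $\mu_0,\dots,\mu_m$ such that*

$$|\zeta_l|=L,\qquad L^2-1\le\kappa_m(L)|1-\zeta_l|^2,\tag{6.2}$$

*and, for every polynomial $P$ of degree at most $m$,*

$$P(1)=\sum_{l=0}^m\mu_lP(\zeta_l).\tag{6.3}$$

*Proof.* The function $B(w)=w^m(Lw-1)/(L-w)$ is a Blaschke product of degree $m+1$. For $|w|=1$,

$$\frac{wB'(w)}{B(w)}=m+\Pi(w),\qquad\Pi(w):=\frac{L^2-1}{|Lw-1|^2}=\frac{(L^2-1)w}{(Lw-1)(L-w)}>0.$$

Hence $B=-1$ at exactly $m+1$ distinct points $w_0,\dots,w_m$ of the unit circle. These are all the zeros of $Q(w)=(L-w)(1+B(w))$.

By (3.8) and (3.9), none of them has its argument in $(-\theta_m,\theta_m)$. Therefore $\Pi(w_l)\le\Pi(e^{i\theta_m})=\kappa_m(L)$, which is (6.2) for $\zeta_l=Lw_l$.

The rational function

$$R(w)=\frac{(L^2-1)P(Lw)}{(Lw-1)Q(w)}$$

is $O(|w|^{-2})$ at infinity, so its residues add up to zero. The residue at $1/L$ is $P(1)$, and the residue at $w_l$ is

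$$\frac{\Pi(w_l)P(\zeta_l)}{w_lB'(w_l)}=-\frac{\Pi(w_l)}{m+\Pi(w_l)}P(\zeta_l).$$

This proves (6.3) with $\mu_l=\Pi(w_l)/(m+\Pi(w_l))$. □

**Theorem 6.3** *Let $L>1$, $m\ge2$ and $k\in\mathbb R$. The following statements are equivalent:*

(1) *$k<\kappa_m(L)$.*

(2) *Some $m$-stage method converges weakly to a fixed point, from every starting point, for every $L$-Lipschitz $k$-demicontractive mapping on a Hilbert space that satisfies the demiclosedness principle.*

*Moreover, if $k\ge\kappa_m(L)$, there are such a mapping with $F(U)=\{0\}$ and a point $x\ne0$ for which $\|x^+\|\ge\|x\|$, however the real coefficients in* (6.1) *are chosen.*

*Proof.* Corollary 4.2 with $T=I$ shows that (1) implies (2).

Suppose now that $k\ge\kappa_m(L)$, and let $U=\operatorname{diag}(\zeta_0,\dots,\zeta_m)$ on $\mathbb C^{m+1}$. By (6.2) and Example 2.3, $U$ is $L$-Lipschitz and $k$-demicontractive, and $F(U)=\{0\}$.

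For any coefficients, (6.1) gives $x^+=P(U)x$ with a real polynomial $P$ such that $\deg P\le m$ and $P(1)=1$. By (6.3), $\sum_l\mu_l=1$. So for $x=(\sqrt{\mu_l})_l$,

$$\|x^+\|^2=\sum_l\mu_l|P(\zeta_l)|^2\ge\Big|\sum_l\mu_lP(\zeta_l)\Big|^2=1=\|x\|^2.$$

This proves the last assertion. It also shows that $\max_l|P(\zeta_l)|\ge1$ for every such $P$.

To disprove (2), fix an $m$-stage method. For $x=(\xi_l)_l\ne0$, let $\nu(x)=(|\xi_l|^2/\|x\|^2)_l$, a point of the probability simplex $\Sigma\subset\mathbb R^{m+1}$. If $v_p=r_p(U)x$ and $v_q=r_q(U)x$ for real polynomials $r_p,r_q$, then

$$\frac{\langle Gv_p,Gv_q\rangle}{\|Gx\|^2}=\frac{\sum_l\nu_l|1-\zeta_l|^2\langle r_p(\zeta_l),r_q(\zeta_l)\rangle}{\sum_l\nu_l|1-\zeta_l|^2}.$$

Induction over the stages shows that $x^+=P_{\nu(x)}(U)x$, where $P_\nu$ depends continuously on $\nu\in\Sigma$.

Put $\phi(\nu)=(|P_\nu(\zeta_l)|)_l$. By Brouwer's theorem, some $\nu\in\Sigma$ equals the projection of $\nu+\phi(\nu)$ onto $\Sigma$. Then $\langle\phi(\nu),\nu'-\nu\rangle\le0$ for all $\nu'\in\Sigma$. Consequently, whenever $\nu_l>0$,

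$$|P_\nu(\zeta_l)|=\Gamma:=\max_j|P_\nu(\zeta_j)|\ge1.$$

If $\nu(x_0)=\nu$, it follows that $\nu(x_n)=\nu$ and $\|x_n\|=\Gamma^n\|x_0\|$ for all $n$. The space is finite-dimensional, so $\{x_n\}$ does not converge weakly to $0$. □

The same constant limits the stepsize for hemicontractive mappings. No extrapolation with constant coefficients preserves Fejér monotonicity beyond $\kappa_m(L)-1$.

**Theorem 6.4** *Let $L>1$ and $\beta>\kappa_m(L)-1$. Consider* (6.1) *with constant coefficients and with last step $x^+=x-\beta Gv_m$. There are an $L$-Lipschitz hemicontractive mapping $U$ on $\mathbb R^3$, with a unique fixed point $z$, and a point $x$ such that $\|x^+-z\|>\|x-z\|$.*

*Proof.* If $U$ is multiplication by $\zeta$ and $x=1$, then $v_j=r_j(\zeta)$, where $\deg r_j\le j-1$ and $r_j(1)=1$. Put $r=r_m$ and $g(\zeta)=(1-\zeta)r(\zeta)$.

By (6.3), $\sum_l\mu_lg(\zeta_l)=0$. By (6.2) and (2.1),

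$$2\langle g(\zeta_l),r(\zeta_l)\rangle\ge(1-\kappa_m(L))|g(\zeta_l)|^2.$$

The nonzero polynomial $g$ cannot vanish at all $m+1$ nodes. Therefore

$$2\sum_l\mu_l\langle g(\zeta_l),1-r(\zeta_l)\rangle<\beta\sum_l\mu_l|g(\zeta_l)|^2.$$

By continuity, there is a $\zeta$ with $|\zeta|<L$ and

$$2\langle g(\zeta),1-r(\zeta)\rangle<\beta|g(\zeta)|^2.\tag{6.4}$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\eta>0$ and $v=(u,t)$, put

$$\chi(v)=\psi(\eta\log\|v\|),\qquad\chi(0)=1,\qquad f(v)=\chi(v)\big((1-\zeta)u,0\big).$$

Since $\|v\|\,\|\nabla\chi(v)\|=O(\eta)$, the derivative of $I-f$ has norm at most $\max\{1,|\zeta|\}+O(\eta)$. Fix $\eta$ so small that this bound is below $L$ and $\chi=1$ at all the points $(r_j(\zeta),0)$.

For large $D$, let $z=(0,-D)$ and

$$Gv=f(v)-\frac{\langle f(v),v\rangle}{\|v-z\|^2}(v-z)+D^{-3}(v-z),$$

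where the middle term is $0$ off the compact support of $f$. Since $f(v)\perp z$,

$$\langle Gv,v-z\rangle=D^{-3}\|v-z\|^2.$$

Thus $U=I-G$ is hemicontractive and $F(U)=\{z\}$. As $D\to\infty$, the difference $G-f$ tends to $0$ uniformly on bounded sets, and its Lipschitz constant is $O(1/D)$. So $U$ is $L$-Lipschitz for large $D$.

Take $x=(1,0)$ and let $D\to\infty$. Then $v_m\to(r(\zeta),0)$, $Gv_m\to(g(\zeta),0)$ and $\langle Gv_m,v_m-z\rangle\to0$. Hence

$$\|x^+-z\|^2-\|x-z\|^2\longrightarrow\beta^2|g(\zeta)|^2-2\beta\langle g(\zeta),1-r(\zeta)\rangle,$$

and this limit is positive by (6.4). □

For a direct comparison with [1, 8, 15, 16], we state the threshold in terms of the Lipschitz constant of $G$.

**Corollary 6.5** *Let $\ell>0$, $\rho\ge0$ and $m\ge2$. Consider the $\ell$-Lipschitz mappings $G$ on Hilbert spaces that have a zero $z$ with $\langle Gx,x-z\rangle\ge-\rho\|Gx\|^2$ for all $x$. There is an $m$-stage method with $Gx_n\to0$ for every such $G$ and every $x_0$ if and only if*

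$$\rho\ell<\cos\frac\pi{m+1}.$$

*Proof.* Let $0<\theta<\pi/(m+1)$ and $s_j=\sin j\theta/\sin\theta$, so that $s_m>1$. Put

$$v_1=x,\qquad v_{j+1}=x-\frac{s_j}{\ell s_{j+1}}Gv_j\quad(1\le j<m),\qquad g=Gv_m,\qquad p=x-v_m.$$

Lemma 3.1 with $p_j=x-v_j$ and $e_j=Gv_j/\ell$ gives $\|s_{m-1}g-\ell s_mp\|\le\ell\|p\|$. By Lemma 2.6, $\|Gx\|\le\|g\|+\ell\|p\|$ is at most a constant multiple of $\|g\|$, and

$$\langle g,x-z\rangle\ge(\omega-\rho)\|g\|^2,\qquad\omega:=\frac{s_{m-1}}{\ell(s_m+1)}.$$

As $\theta\uparrow\pi/(m+1)$, we have $\ell\omega\to\cos\frac\pi{m+1}$. Under the stated inequality we can thus choose $\theta$ with $\omega>\rho$. The step $x^+=x-(\omega-\rho)g$ then decreases $\|x-z\|^2$ by at least $(\omega-\rho)^2\|g\|^2$. Hence $\sum_n\|Gx_n\|^2<\infty$.

Conversely, let $\rho\ell\ge\cos\frac\pi{m+1}$, and let $w_0,\dots,w_m$ be the roots of $w^{m+1}=-1$. Since $\operatorname{Re}w_l\le\cos\frac\pi{m+1}$, the mapping $G=-\ell\operatorname{diag}(w_0,\dots,w_m)$ belongs to the class, with $z=0$. Now $x^+=P(G)x$ with $\deg P\le m$, and

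$$1=P(0)=\frac1{m+1}\sum_lP(-\ell w_l).$$

The Brouwer argument in the proof of Theorem 6.3 gives an $x_0\ne0$ with $\|Gx_n\|=\ell\|x_n\|\ge\ell\|x_0\|$ for all $n$. □
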